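# Optimal Cost Functions for Arbitrary Voting Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mason, Bartlett and Baxter bounded the error of a two-class majority vote by the sample average of a margin cost function, plus a penalty governed by the size $N$ of a random committee of base classifiers. We show that $N$ can be replaced by a quantity that is often much smaller: the disagreement, on the training data, between that committee and smaller ones, summed over their sizes. The theorem applies to every voting rule and to cost functions of the whole vector of votes, and its constants do not depend on the number $k$ of classes. For two classes it implies the tight single-threshold bound of Larsen and Schalburg, and for spread-out margins it improves on that bound by a power of the sample size. We then prove a converse. For every voting rule, any cost function that gives a valid error bound for large finite base classes satisfies our condition, once its excess over the misclassification loss is multiplied by a universal constant. The resulting penalty is within a factor $O(k)$ of the given one. No regularity of the rule or the cost is assumed, and the margins are unrestricted.

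**Keywords:** voting methods, margin cost functions, multiclass classification, mutual information, lower bounds

## 1. Introduction

A voting classifier is usually trained by minimizing the sample average of a cost function. For this average to serve as an error estimate, we need to know how far it can fall below the probability of misclassification. With two classes, the classifier is the sign of a convex combination $f$ of functions from a base class $H$, and the cost depends on the *margin* $yf(x)$. Schapire et al. (1998) analysed step costs by replacing $f$ with the average of a random committee of base classifiers. Mason, Bartlett and Baxter (2000) extended the argument to general costs. Below, $\mathbf E_S$ denotes the average over a sample $S$ of $m$ independent examples from a distribution $P$, and $H$ is finite with $|H|\ge2$.

**Theorem 1** (*Mason et al.* (2000))**.** *For each $N$, let $\Psi_N$ take values in an interval of length $B$. Suppose that $\mathbf 1[\alpha\le0]\le\mathbf E\Psi_N(Z)\le C_N(\alpha)$ for all $\alpha\in[-1,1]$, where $Z$ is the average of $N$ independent signs of mean $\alpha$. Then with probability at least $1-\delta$, for all $N$ and all convex combinations $f$,*
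$$\Pr[yf(x)\le0]\le \mathbf E_S\,C_N(yf(x))+\sqrt{\frac{B^2}{2m}\Big(N\ln|H|+\ln\frac{N(N+1)}\delta\Big)}.$$

Later work sharpened this for particular costs. Koltchinskii and Panchenko (2002) obtained a penalty proportional to the Lipschitz constant of the cost. For step costs, Larsen and Schalburg (2025), improving on Gao and Zhou (2013), proved
$$\Pr[yf(x)\le0]\le\tau+O\left(\sqrt{\tau\Big(u\ln\frac e\tau+\frac{\ln(e/\delta)}m\Big)}+u\ln\frac eu+\frac{\ln(e/\delta)}m\right).\tag{1}$$
Here $\tau$ is the fraction of training margins at most $\theta$, and $u=\ln|H|/(\theta^2m)$. As a function of these parameters, (1) matches the lower bound of Grønlund, Kamma and Larsen (2020). Høgsgaard and Larsen (2025) and Høgsgaard (2026) give related results for VC classes, and Biggs, Zantedeschi and Guedj (2022) treat multiclass votes.

These results do not say which cost functions give valid error estimates. We answer that question, up to constants, for every rule that makes a decision from the weighted votes. Section 2 gives a sufficient condition and proves the error bound. Theorem 1 charges every example for all $N$ committee members, whereas the new bound charges an example roughly for the number of members needed to decide it. Section 3 constructs explicit cost functions and compares them with (1). Section 4 shows that the condition is also necessary, and Section 5 discusses what remains open.

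## 2. Theory

We regard a base classifier as a map $h$ from labelled examples $z=(x,y)$ to $[k]=\{1,\dots,k\}$, where $k\ge2$. For instance, $h(z)$ may record the predicted label minus the true label, modulo $k$. A distribution $Q$ on $H$ gives each example a *vote vector* $p_Q(z)$ in the probability simplex $\Delta_k$, with $j$th entry $Q\{h:h(z)=j\}$.

A *voting rule* is any nonconstant function $\ell:\Delta_k\to\{0,1\}$, where the value 1 marks a mistake. Majority, plurality and quota rules are examples. For a function $C$ on $\Delta_k$, we abbreviate $\mathbf E_S\,C(p_Q(z))$ to $\mathbf E_SC$, and likewise for $P$. Thus $\mathbf E_P\ell$ is the error of $Q$ and $\mathbf E_S\ell$ is its training error. Constants hidden by $O(\cdot)$ are universal.

**Definition 2.** A *committee scheme* of size $N\ge1$ and range $B>0$ is a sequence of functions $\Psi_n:[k]^n\to\mathbb R$, $0\le n\le N$, with values in a common interval of length $B$. (So $\Psi_0$ is a constant.) For $p\in\Delta_k$, draw $U\sim p^n$ and $U'\sim p^N$ independently, and set
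$$\Phi(p)=\mathbf E\,\Psi_N(U'),\qquad v_n(p)=\mathbf E\big(\Psi_n(U)-\Psi_N(U')\big)^2,\qquad V=\sum_{n=0}^{N-1}v_n .$$
A cost function $C$ is *$\beta$-certified* for $\ell$ if some scheme with $BN\le\beta$ satisfies
$$\ell\le\Phi\qquad\text{and}\qquad\Phi+V/\beta\le C .$$

If $\Psi_n$ is constant for every $n<N$, then $V$ is at most $B^2N$, the quantity in Theorem 1. If small committees already predict the verdict of the large one at $p$, then $V(p)$ can be far smaller. Our main result says that the training average of $V$ takes the place of $B^2N$.

**Theorem 3.** *Fix a committee scheme, numbers $\beta\ge BN$ and $\eta\in[1/\beta,1/B]$, and a distribution $\pi$ of full support on $H$. For any $P$, with probability at least $1-\delta$, every $Q$ satisfies*
$$\mathbf E_P\Phi\le\mathbf E_S\Big[\Phi+\frac V\beta+\eta v_0\Big]+\frac{800}m\Big(\beta\,\mathrm{KL}(Q\|\pi)+\frac{\ln(1/\delta)}\eta\Big).\tag{2}$$
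*Consequently, if $C$ is $\beta$-certified for $\ell$, then with probability at least $1-\delta$ every $Q$ satisfies*
$$\mathbf E_P\ell\le\mathbf E_SC+\frac{1600\,\beta\ln(|H|/\delta)}m.\tag{3}$$

The use of relative entropy for committees goes back to Langford, Seeger and Megiddo (2001). Our proof controls bias by mutual information (Russo & Zou, 2016; Xu & Raginsky, 2017) along a chain of approximations (Asadi, Abbe, & Verdú, 2018; Zhou, Tian, & Liu, 2022). The additional step is to pay only for the information that two committees of equal size *share*. This is the predictive information of Bialek, Nemenman and Tishby (2001). After division by the committee size it telescopes, so all sizes draw on one budget.

**Proof:** Inequality (3) follows from (2) with $\pi$ uniform, $2\beta$ in place of $\beta$, and $\eta=1/(2\beta)$, since $v_0\le V$.

Suppose that (2) fails on a set of samples of probability greater than $\delta$. Both sides are continuous in $Q$. For each such sample we may therefore let $Q_S$ be the first violating distribution in a fixed list of those with rational weights.

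For the rest of the proof, draw $S$ from $P^m$ conditioned on this set, and take $Q=Q_S$. The law of $S$ has relative entropy at most $\Lambda=\ln(1/\delta)$ with respect to $P^m$. We show that (2) holds in expectation, which is a contradiction. Write
$$\kappa=\mathbf E\,\mathrm{KL}(Q_S\|\pi),\qquad\bar v_n=\mathbf E\,\mathbf E_Pv_n,\qquad\bar V=\sum_{n<N}\bar v_n .$$
For a random function $D$ of $z$, let $\|D\|^2=\mathbf E\,\mathbf E_PD^2$.

*Step 1: change of measure.* Let $W$ be a finite-valued random variable, jointly distributed with $S$, and let $D_w$ be functions with $|D_w|\le1/\lambda$. Since $e^x\le1+x+x^2$ for $x\le1$, for each fixed $w$ the quantity
$$\exp\big(\lambda m(\mathbf E_PD_w-\mathbf E_SD_w)-\lambda^2m\,\mathbf E_PD_w^2\big)$$
has mean at most 1 under $P^m$. The law of $(S,W)$ has relative entropy at most $I(S;W)+\Lambda$ with respect to the product of $P^m$ and the law of $W$. The Donsker–Varadhan inequality therefore gives
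$$\mathbf E[\mathbf E_PD_W-\mathbf E_SD_W]\le\lambda\|D_W\|^2+\frac{I(S;W)+\Lambda}{\lambda m}.\tag{4}$$

*Step 2: surrogate committees.* A committee of size $M$ is a list $G=(h_1,\dots,h_M)$ of independent draws from $Q_S$. Different committees are drawn independently given $S$. For $n\le M$, let $\Psi_n(G)$ denote the function $z\mapsto\Psi_n(h_1(z),\dots,h_n(z))$. Put $J(M)=I(S;G)$, so that
$$J(M)\le\mathbf E\,\mathrm{KL}(Q_S^M\|\pi^M)=M\kappa.$$
For two committees $G,G'$ of size $M$, conditional independence gives
$$I(G;G')=I(S;G)+I(S;G')-I(S;G,G')=2J(M)-J(2M).$$

Draw a *surrogate* $\tilde G$ from the conditional law of $G'$ given $G$, using only $G$ and fresh randomness. Then $(G,\tilde G)$ has the same law as $(G,G')$, and $S\to G\to\tilde G$ is a Markov chain. Hence
$$I(S;\tilde G)\le I(G;\tilde G)=2J(M)-J(2M).\tag{5}$$

Let $X=\Psi_N(G_*)$, where $G_*$ is a further committee of size $N$. For $n<M\le N$ we have $\|\Psi_n(G)-X\|^2=\bar v_n$. Also
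$$\|\Psi_n(\tilde G)-\Psi_n(G)\|^2=\|\Psi_n(G')-\Psi_n(G)\|^2\le2\bar v_n.$$
The equality holds because the norm depends only on the joint law of the two lists. The inequality holds because $v_n(p)$ is at least the variance of $\Psi_n$ under $p^n$. Since $(1+\sqrt2)^2<6$,
$$\|\Psi_n(\tilde G)-X\|^2\le6\bar v_n.\tag{6}$$

*Step 3: the chain.* Let $M_0=\eta\beta\ge1$. Let $M_1<\dots<M_L$ be the powers of two with $M_0\le M_j\le N$, where possibly $L=0$, and let $M_{L+1}=N$. Then $M_{j+1}\le2M_j$ for $0\le j\le L$.

For $1\le j\le L$, let $n_j$ minimize $\bar v_n$ over $\lfloor M_j/2\rfloor\le n<M_j$. These ranges are disjoint and the $j$th has at least $M_j/2$ elements, so
$$\sum_{j=1}^LM_j\bar v_{n_j}\le2\bar V.$$

Build surrogates $\tilde G_j$ of size $M_j$ from separate committees, and set
$$X_0=\Psi_0,\qquad X_j=\Psi_{n_j}(\tilde G_j)\quad(1\le j\le L),\qquad X_{L+1}=X.$$
Correspondingly, let $I_0=0$, $I_j=I(S;\tilde G_j)$ and $I_{L+1}=J(N)$. By (5),
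$$\sum_{j=1}^L\frac{I_j}{M_j}\le2\sum_{j=1}^L\Big(\frac{J(M_j)}{M_j}-\frac{J(2M_j)}{2M_j}\Big)\le2\kappa.\tag{7}$$

For $0\le j\le L$, apply (4) to $X_{j+1}-X_j$ with $\lambda_j=M_j/(96\beta)\le1/B$. The lists that determine this difference are independent given $S$, so together they carry information at most $I_j+I_{j+1}$ about $S$. By (6), the variance terms sum to at most
$$2\lambda_0\bar v_0+4\sum_{j=1}^L\lambda_j\|X_j-X\|^2\le\tfrac12\big(\eta\bar v_0+\bar V/\beta\big).$$
For the information terms, (7) gives
$$\sum_{j=0}^L\frac{I_j+I_{j+1}+\Lambda}{M_j}\le3\sum_{j=1}^L\frac{I_j}{M_j}+\frac{2J(N)}N+\frac{3\Lambda}{M_0}\le8\kappa+\frac{3\Lambda}{\eta\beta}.$$
The function $X_0$ is constant, and the mean of $X(z)$ given $S$ is $\Phi(p_{Q_S}(z))$. Summing over the chain, we obtain
$$\mathbf E[\mathbf E_P\Phi-\mathbf E_S\Phi]\le\tfrac12\big(\eta\bar v_0+\bar V/\beta\big)+\frac{768\beta\kappa+288\Lambda/\eta}m.\tag{8}$$

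*Step 4: passing to the sample.* For two committees $G,G'$ of size $N$, let
$$D=\eta\big(\Psi_0-\Psi_N(G')\big)^2+\frac1\beta\sum_{n<N}\big(\Psi_n(G)-\Psi_N(G')\big)^2 .$$
Then $0\le D\le2B$, and the mean of $D$ given $S$ is $\eta v_0+V/\beta$. Apply (4) with $\lambda=1/(4B)$, so that $\lambda D^2\le D/2$. This gives
$$\tfrac12\big(\eta\bar v_0+\bar V/\beta\big)\le\mathbf E\,\mathbf E_S[\eta v_0+V/\beta]+\frac{4B(2N\kappa+\Lambda)}m.$$
The last term is at most $(8\beta\kappa+4\Lambda/\eta)/m$. Substituting into (8) shows that (2) holds in expectation. ∎

Theorem 1 follows, up to a constant factor in the penalty. We may assume that $N\ln|H|$ and $\ln(1/\delta)$ are at most $m$, since $\mathbf E_P\Phi-\mathbf E_S\Phi\le B$ always. Take $\Psi_n$ constant for $n<N$, and
$$\beta=B\sqrt{Nm/\ln|H|},\qquad\eta=\max\big\{1/\beta,\;B^{-1}\sqrt{\ln(1/\delta)/m}\big\}.$$
Then apply (2) with uniform $\pi$ and take a union bound over $N$.

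## 3. Cost functions

### 3.1. *Costs from tests*

A natural way to build a scheme is to let each committee guess $\ell(p)$. Given tests $T_n:[k]^n\to\{0,1\}$ for $0\le n\le N$, let $e_n(p)$ be the probability under $p^n$ that $T_n\ne\ell(p)$.

**Lemma 4.** *Suppose that $e_N(p)\le1/2$ whenever $\ell(p)=1$. Then for every $\beta\ge4N$, the cost $\ell+13e_N+(2/\beta)\sum_{n<N}e_n$ is $\beta$-certified.*

**Proof:** We use a scheme of size $2N$ and range 2. For $n<2N$, let $\Psi_n$ apply $T_{\min(n,N)}$ to the first $\min(n,N)$ votes. Let $\Psi_{2N}=T+2(1-T)T'$, where $T$ and $T'$ are the values of $T_N$ on the two halves of the votes.

If $\ell(p)=1$, then $\Phi=(1-e_N)(1+2e_N)\ge1$. Hence $\ell\le\Phi$ everywhere. Moreover, $\Psi_{2N}$ differs from $\ell(p)$ with probability at most $2e_N$, and then by at most 2. So $\Phi\le\ell+4e_N$ and $v_n\le2e_{\min(n,N)}+16e_N$. Summing gives $V\le2\sum_{n<N}e_n+34Ne_N$, and $4+34N/\beta\le13$. ∎

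This gives a cost function for any rule. Let $\rho(p)$ be the Euclidean distance from $p$ to $\{q:\ell(q)\ne\ell(p)\}$. For plurality voting, $\rho$ is at least $1/\sqrt2$ times the absolute value of the usual multiclass margin.

**Corollary 5.** *For every voting rule and every $\theta\in(0,1]$, with probability at least $1-\delta$ every $Q$ satisfies*
$$\mathbf E_P\ell\le\mathbf E_S\ell+54\,\mathbf E_S\min\Big\{1,\frac{\theta^2}{\rho^2}\Big\}+O\Big(\frac{\ln(|H|/\delta)}{\theta^2m}\Big).$$

**Proof:** Let $s_n$ be the empirical distribution of $n$ votes. We have $\mathbf E\|s_n-p\|_2\le n^{-1/2}$, and changing one vote moves $s_n$ by at most $\sqrt2/n$. The bounded differences inequality, together with $(x-1)_+^2\ge x^2/2-1$, gives
$$\Pr[\|s_n-p\|_2\ge t]\le e^{1-nt^2/2}.$$

Put $w=\min\{1,\theta^2/\rho^2\}$, $N=\lceil4/\theta^2\rceil$ and $\beta=4N$. Take $T_0=0$, and $T_n=\ell(s_n)$ for $0<n<N$. Then $e_n\le e^{1-n\rho^2/2}$. Since $\rho\le\sqrt2$, we get $\sum_{n<N}e_n\le\min\{N,11/\rho^2\}\le\beta w$.

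Let $T_N=1$ exactly when the distance from $s_N$ to $\{\ell=1\}$ is at most $\theta$. If $\ell(p)=1$, then $e_N\le1/e$. If $\rho\ge2\theta$, a wrong guess requires $\|s_N-p\|_2\ge\rho/2$, so $e_N\le e^{1-\rho^2/(2\theta^2)}\le2w$. If $\rho<2\theta$, then $e_N\le1\le4w$. Now apply Lemma 4 and (3). ∎

To compare this with (1), take two classes, fix $\delta$, and let $r=\ln|H|/m$. Suppose that the training error is $1/4$. Suppose also that, for $r^{1/3}\le t\le1$, each of $[-t,0]$ and $(0,t]$ contains a fraction of order $t$ of the training margins. For every threshold, the right side of (1) exceeds the training error by $\Omega(r^{1/4})$. Corollary 5 with $\theta=r^{1/3}$ gives $O(r^{1/3})$.

### 3.2. *The step cost*

Theorem 3 also implies (1). Fix $\theta$ and a number $\tau$ with $u\le\tau\le1$, and let
$$n_0=\lceil72\theta^{-2}\ln(e/\tau)\rceil,\qquad N=\lceil72\theta^{-2}\ln(e/u)\rceil.$$
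Write $\alpha$ for the margin and $\alpha_n$ for the margin of a committee of size $n$. Take $\Psi_n=0$ for $n<n_0$, $\Psi_n=\mathbf 1[\alpha_n\le2\theta/3]$ for $n_0\le n<N$, and $\Psi_N=\mathbf 1[\alpha_N\le\theta/3]$.

Hoeffding's inequality gives $\ell\le\Phi+u$, and $\Phi\le u$ when $\alpha>\theta/2$. For $\beta\ge N$ it also gives the following estimates.

- If $\alpha\le\theta/2$, then $v_n\le1-\Phi+\Pr[\Psi_n=0]$, so $\Phi+V/\beta\le1+O(n_0/\beta)$.
- If $\theta/2<\alpha\le\theta$, then $\Phi+V/\beta\le u+1$.
- If $\alpha>\theta$, then $v_n\le\Phi+\Pr[\Psi_n=1]$, so $\Phi+V/\beta\le2u+O(\tau n_0/\beta)$.

Finally, $v_0=\Phi$. By (2), every $f$ with at most a fraction $\tau$ of its training margins in $[-1,\theta]$ has error at most
$$\tau+O\Big(u+\frac{\tau n_0}\beta+\eta\tau+\frac{\beta\ln|H|}m+\frac{\ln(1/\delta)}{\eta m}\Big).$$
The choices $\beta=N+\sqrt{\tau n_0m/\ln|H|}$ and $\eta=\min\{1,\,1/\beta+\sqrt{\ln(1/\delta)/(\tau m)}\}$ give (1).

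For uniformity, use confidence $\delta2^{-i-j-2}$ at $\theta=2^{-i}$ and $\tau=2^{-j}$. The extra term $O((i+j+1)/m)$ is $O(u\ln(e/\tau))$. Then round $\theta$ down and $\max\{\tau,u\}$ up to this grid. If rounding makes $u$ exceed 1, the bound is trivial.

## 4. Optimality

A bound $\mathbf E_P\ell\le\mathbf E_SC+\epsilon'$ with $C\ge\ell$ can be written as
$$\mathbf E_P\ell\le\mathbf E_S\ell+\mathbf E_Sc,\tag{9}$$
where $c=C-\ell+\epsilon'$. We now show that Theorem 3 accounts for every bound of this form, however it was proved.

**Theorem 6.** *There is a universal constant $A$ with the following property. Let $\ell$ be any voting rule on $\Delta_k$, let $m\ge2$ and $d\ge Ak\ln m$, and let $c:\Delta_k\to\mathbb R$ satisfy $\epsilon:=\inf c\ge d/m$. Suppose that for every $H$ with $\ln|H|\le d$ and every $P$, with probability at least $3/4$, (9) holds for all $Q$. Then $\ell+Ac$ is $\beta$-certified for some $\beta\le Ak\epsilon m/d$.*

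For these classes, (3) then gives, with probability at least $1-e^{-d}$,
$$\mathbf E_P\ell\le\mathbf E_S\ell+A\,\mathbf E_Sc+O(k\epsilon)\qquad\text{for all }Q.$$
Since $\epsilon\le\mathbf E_Sc$, for any fixed number of classes this is within a constant factor of the gap allowed by (9), for every empirical distribution of votes.

The condition on $\epsilon$ can always be met by adding $d/m$ to $c$. Some condition of the form $d=\Omega(\ln m)$ is necessary. For two-class majority with $|H|\le\sqrt m$, VC theory makes a constant $c=O(m^{-1/4})$ valid, but for large $m$ no continuous $\Phi$ lies between $\ell$ and $\ell+Ac$.

The proof shows that if (9) is valid, then any two vote vectors with small cost and different losses are easy to tell apart. We then turn this into tests for Lemma 4. The ideas of using a random base class and placing mistakes on undersampled points come from the lower bounds of Grønlund et al. (2019, 2020).

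### 4.1. *Small classes with prescribed votes*

Because $c$ and $\ell$ are arbitrary, vote vectors must be realized exactly. For $\sigma\in(0,1)$ and $a=\sigma p+(1-\sigma)q$, let
$$\mathcal I_\sigma(p,q)=\sigma\,\mathrm{KL}(p\|a)+(1-\sigma)\,\mathrm{KL}(q\|a).$$

**Lemma 7.** *Let $p,q\in\Delta_k$, and let $1\le t<n$ be integers. There is a class $H\subseteq[k]^n$ with $\ln|H|\le n\,\mathcal I_{t/n}(p,q)+O(k\ln n)$ such that, for every $Y\subset[n]$ of size $t$, some $Q$ has vote vector $p$ at each point of $Y$ and $q$ at each other point.*

**Proof:** First suppose that $tp$ and $(n-t)q$ are integer vectors. Let $U_Y$ be the set of $h\in[k]^n$ with empirical distribution $p$ on $Y$ and $q$ off $Y$. Under $a^n$, with $\sigma=t/n$, its elements are equally likely. Its total probability is at least $(n+1)^{-2k}e^{-n\mathcal I_\sigma}$, by the standard estimate for type classes (Cover & Thomas, 2006, Theorem 11.1.4).

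For a real array $(w_{ij})$, let $w(h)=\sum_iw_{i,h(i)}$ and
$$\bar w=\sum_{i\in Y}\sum_jw_{ij}p_j+\sum_{i\notin Y}\sum_jw_{ij}q_j.$$
Cyclic shifts within $Y$ and within its complement split $U_Y$ into orbits of size at most $n^2$, and $w$ averages to $\bar w$ on each orbit. So the set $\{h\in U_Y:w(h)\ge\bar w\}$ has probability at least $b=n^{-2}(n+1)^{-2k}e^{-n\mathcal I_\sigma}$.

As $Y$ and $w$ vary, there are at most $2^n(k^n+1)^{nk+1}$ such sets, by Sauer's lemma for halfspaces in $\mathbb R^{nk}$. By the union bound, some collection $H$ of $O(n^2k^2/b)$ draws from $a^n$ meets all of them. No linear functional then separates the prescribed votes from the votes of the members of $H$. The prescribed votes therefore lie in their convex hull.

In general, $tp$ is a convex combination of at most $2^k$ integer vectors with sum $t$, obtained by rounding each coordinate up or down. The analogous statement holds for $(n-t)q$. Take the union of the classes for these at most $4^k$ pairs, and mix the corresponding distributions $Q$. Apart from terms depending only on $n$ and $t$, the quantity $n\mathcal I_\sigma$ is a signed sum of $x\ln x$ over the $3k$ numbers $tp_j$, $(n-t)q_j$ and $na_j$. Rounding moves each by at most 2, so it changes $n\mathcal I_\sigma$ by $O(k\ln n)$. ∎

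### 4.2. *Separation of vote vectors with small cost*

We use the reverse Chernoff bound of Klein and Young (2015). If $F$ is binomial with mean $\lambda$ and success probability at most $1/2$, and if $0<x\le1/2$ and $x^2\lambda\ge3$, then both $\Pr[F\le(1-x)\lambda]$ and $\Pr[F\ge(1+x)\lambda]$ are at least $e^{-9x^2\lambda}$.

Let $\gamma_0=e^{-50}/64$ and $R_\zeta(p,q)=1-\sum_jp_j^{1-\zeta}q_j^\zeta$.

**Lemma 8.** *Assume the hypotheses of Theorem 6, with $A$ large enough. Let $\ell(p)\ne\ell(q)$ and $c(q)\le\gamma\le\gamma_0$. Suppose that either (a) $c(p)\le\gamma$, or (b) $\ell(p)=1$ and $\gamma=\gamma_0$. Then some $\zeta\in(0,1)$ satisfies*
$$\zeta\ln\frac\gamma{c(q)}\le1\qquad\text{and}\qquad R_\zeta(p,q)\ge\frac{\gamma_0\,d}{3000\,\gamma\,\epsilon m}.$$

**Proof:** We construct a problem on which (9) fails, and conclude that its base class must be large. Set
$$\xi=\frac\gamma{4\gamma_0},\qquad M=\Big\lceil\frac{e^{50}\gamma}{c(q)}\Big\rceil,\qquad\mu=\ln\frac M2,\qquad\zeta=\frac1{\ln M},$$
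$$t=\max\Big\{32,\Big\lceil\frac{256\,\xi\epsilon m}\mu\Big\rceil\Big\},\qquad n=tM,\qquad\lambda=\frac{8\epsilon m}{t\xi}.$$
The first assertion is immediate.

We have $\xi\le1/4$, $\mu\ge49$ and $M\epsilon\le Mc(q)\le\xi/8$. It follows that $n\lambda\le m$. The choice of $t$ gives $\lambda\le\mu/(32\xi^2)$. If $t=32$, then $\lambda\ge d$. Otherwise $t\le512\xi\epsilon m/\mu$, and so $\lambda\ge\mu/4$. In both cases $\lambda\ge12$, and hence $M\le n\le m$.

Let $P$ give mass $\lambda/m$ to each of $n$ points and the remaining mass to one extra point. Choose $o\in\Delta_k$ with $c(o)\le2\epsilon$. Take the class of Lemma 7 and extend each member to the extra point in all $k$ ways, so that the vote vector there can be set to $o$.

In case (a), call one of the $n$ points *deviant* if its count in $S$ is at most $(1-\xi)\lambda$ when $\ell(p)=1$, or at least $(1+\xi)\lambda$ when $\ell(p)=0$. In case (b), call it deviant if its count is zero. Each point is deviant with probability at least $e^{-\mu}=2/M$. In case (a) this is the reverse Chernoff bound with $x=\max\{\xi,\sqrt{3/\lambda}\}$. In case (b) it follows from $(1-\lambda/m)^m\ge e^{-2\lambda}$ and $\xi=1/4$.

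Let $F$ be the total count of the $n$ points, and consider three events.

1. At least $t$ points are deviant. Multinomial counts are negatively associated, so the number of deviant points has variance at most its mean, which is at least $2t$. By Chebyshev's inequality, this event fails with probability at most $2/t\le1/16$.
2. $F\le2n\lambda$. By Chebyshev's inequality, this fails with probability at most $1/(n\lambda)\le1/16$.
3. $(\ell(q)-\ell(o))(n\lambda-F)\ge-1$. A binomial median is within 1 of the mean, so this fails with probability at most $1/2$.

With probability at least $3/8$ all three occur. Let $Y$ then consist of $t$ deviant points, with total count $F_Y$. Choose $Q$ with votes $p$ on $Y$, $q$ on the other $n-t$ points, and $o$ on the extra point. Put $\Gamma=|F_Y-t\lambda|$, so that $\Gamma\ge\xi t\lambda=8\epsilon m\ge8$. Then
$$m(\mathbf E_P\ell-\mathbf E_S\ell)=\Gamma+(\ell(q)-\ell(o))(n\lambda-F)\ge7\Gamma/8 .$$
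On the other hand,
$$m\,\mathbf E_Sc\le c(p)F_Y+2c(q)Mt\lambda+2\epsilon m\le\Gamma/8+\Gamma/4+\Gamma/4 .$$
For the first term we used $c(p)\le\xi/16$ and $F_Y\le t\lambda+\Gamma$ in case (a), and $F_Y=0$ in case (b).

Thus (9) fails with probability more than $1/4$, which forces $\ln|H|>d$. For large $A$, Lemma 7 yields
$$n\,\mathcal I_{1/M}(p,q)\ge d/2.\tag{10}$$

It remains to compare $\mathcal I_\sigma$ with $R_\zeta$ for $\sigma=1/M$. By continuity we may assume that $p$ and $q$ have positive entries. Then $\mathcal I_\sigma=\sum_jp_jf_1(q_j/p_j)$ and $R_\zeta=\sum_jp_jf_2(q_j/p_j)$, where
$$f_1(x)=(1-\sigma)x\ln x-(\sigma+(1-\sigma)x)\ln(\sigma+(1-\sigma)x),\qquad f_2(x)=1-\zeta+\zeta x-x^\zeta .$$
Both functions and their derivatives vanish at 1. Since $\sigma+(1-\sigma)x\ge\sigma^\zeta((1-\sigma)x)^{1-\zeta}$,
$$f_1''(x)=\frac{\sigma(1-\sigma)}{x(\sigma+(1-\sigma)x)}\le\sigma^{1-\zeta}x^{\zeta-2}=\frac{e\sigma}{\zeta(1-\zeta)}f_2''(x).$$
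So $n\mathcal I_\sigma\le2e\,t\ln M\cdot R_\zeta$, and (10) gives $R_\zeta\ge d/(4e\,t\ln M)$.

As $R_\zeta\le1$ and $M\le m$, this excludes $t=32$ when $A$ is large. Therefore $t\ln M\le2t\mu\le256\gamma\epsilon m/\gamma_0$. The lemma follows because $1024e<3000$. ∎

### 4.3. *Construction of the tests*

**Proof of Theorem 6:** Let $N=\lceil15000k\epsilon m/d\rceil$ and $\beta=N/\gamma_0$, so that $4N\le\beta=O(k\epsilon m/d)$. Define $\bar c=\min\{c,\gamma_0\}$ where $\ell=1$, and $\bar c=c$ elsewhere.

Consider any two vectors with different losses and with $\bar c\le\gamma_0$. Name them $p$ and $q$ so that $\bar c(q)\le\bar c(p)=:\gamma$, with $\ell(p)=1$ in case of a tie. Then $\bar c(q)=c(q)$ and Lemma 8 applies. It gives a $\zeta$ with
$$\zeta\ln\big(\gamma/\bar c(q)\big)\le1,\qquad R_\zeta(p,q)\ge\frac{5k}{\beta\gamma}.\tag{11}$$

Since $R_\zeta\le1$, all vectors with $\beta\bar c\le1$ have the same loss. Let $T_0$ be that loss, or 0 if there are no such vectors. Then $e_0\le\beta\bar c$.

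For $1\le n\le N$, let $s$ be the empirical distribution of $n$ votes. Call $p$ *plausible* if
$$\beta\bar c(p)\le n\qquad\text{and}\qquad n\,\mathrm{KL}(s\|p)\le2k+4\ln\frac n{\beta\bar c(p)} .$$
All plausible vectors have the same loss. Otherwise, name two with different losses as above, and put $x=n/(\beta\gamma)\ge1$. Jensen's inequality and the first part of (11) give
$$R_\zeta\le-\ln\sum_jp_j^{1-\zeta}q_j^\zeta\le(1-\zeta)\mathrm{KL}(s\|p)+\zeta\,\mathrm{KL}(s\|q)\le\frac{2k+4\ln x+4}n\le\frac{4kx}n=\frac{4k}{\beta\gamma}.$$
This contradicts the second part of (11). Let $T_n$ be the common loss of the plausible vectors, or 0 if there are none.

Agrawal (2020, Theorem I.3) proved that $\mathbf E\exp(n\,\mathrm{KL}(s\|p)/2)\le2^{k-1}$ when the votes are drawn from $p$. The test $T_n$ can be wrong only if $p$ is not plausible. So, whenever $\beta\bar c(p)\le n$, Markov's inequality gives
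$$e_n(p)\le\tfrac12\big(\beta\bar c(p)/n\big)^2.$$
In particular $e_N\le1/2$ wherever $\ell=1$, because $\beta\bar c\le N$ there.

For all $p$ and $n\ge1$ we have $e_n\le\min\{1,(\beta\bar c/n)^2\}$. Hence $e_N\le c/\gamma_0$, and comparison with an integral gives $\sum_{n<N}e_n\le3\beta c$. By Lemma 4, the cost $\ell+(13/\gamma_0+6)c$ is $\beta$-certified. ∎

## 5. Conclusions

We asked which cost functions give valid error estimates for a voting classifier. Theorem 3 shows that it is enough for the cost to cover the summed disagreement of random committees. Theorem 6 shows that, for large base classes and up to constants, this is also necessary. Both results hold for every voting rule and on the whole simplex of votes.

The constants are large and have not been optimized. Theorem 1 is recovered only up to a constant factor, so the gain is in rates and generality rather than in numerical values at small sample sizes. The converse determines the gap between true and training error up to a factor that is universal for two classes but grows linearly with $k$. We do not know the correct dependence on $k$. It would also be useful to replace $\ln|H|$ by a VC dimension without losing a logarithmic factor, and to find algorithms that minimize the certified costs.
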